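# Strong convergence, divergence and the cost of bounded iterates for monotone variational inequalities in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Wang and Wang proposed an extragradient method for monotone generalized variational inequalities whose iterates converge strongly to the nearest solution or, if there is none, diverge. We prove this alternative for a new method, for every monotone upper semi-continuous mapping with nonempty compact convex values and with no hypothesis on the generated stepsizes. We then determine what divergence achieves. Let the mapping be single-valued, monotone and $L$-Lipschitz, and let its least residual $\mu$ be attained within distance $D$ of the initial point. Consider deterministic methods that make $N\ge4$ evaluations and return a point within distance $R\ge 42D$ of the initial point. In infinite dimension, the smallest excess of the squared residual over $\mu^2$ that they can guarantee has exact order
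$$\frac{L^2D^2}{N^2}+\frac{\mu LD^2}{NR}.$$
For $\mu>0$, the optimal order $N^{-2}$ therefore requires $R$ to grow linearly in $N$. A single-loop anchored extragradient method attains this order and obeys the same alternative.

**MSC:** 47H05; 47J20; 65K15; 90C60

**Keywords:** generalized variational inequalities; extragradient method; unsolvable problems; least residual; oracle complexity

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $X\subseteq\mathcal H$ is nonempty, closed and convex, and $F:X\to2^{\mathcal H}$ is monotone with nonempty values. The generalized variational inequality asks for $x^*\in X$ and $\omega^*\in F(x^*)$ with
$$\langle\omega^*,x-x^*\rangle\ge0,\qquad\forall x\in X.\tag{1.1}$$
Its solution set is $X^*=T^{-1}(0)$, where $T=F+N_X$ and $N_X$ is the normal cone mapping. Since $X^*$ may be empty, we also use
$$\rho(x)=\operatorname{dist}(0,T(x)),\qquad \mu=\inf_X\rho,\qquad S=\{x\in X\mid\rho(x)=\mu\},\qquad \mathcal E(x)=\rho(x)^2-\mu^2 .$$
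We call $\rho$ the residual, $\mu$ the least residual and $\mathcal E$ the excess. If $X^*\ne\emptyset$, then $S=X^*$.

Problem (1.1) models equilibria in economics and traffic networks [1], and the extragradient method [2] is a standard tool for it. Building on [3, 4], Chen, Wang and Wang [5, Theorem 3.2] gave a variant with the following alternative: the iterates converge strongly to $P_{X^*}(x^0)$ if $X^*\neq\emptyset$, and tend to infinity in norm otherwise. They assume that $F$ is maximal monotone, upper and lower semi-continuous, with compact convex values, and that the generated stepsizes stay away from zero.

For solvable problems, strong convergence without a stepsize hypothesis is known for single-valued mappings that are uniformly continuous on bounded sets [6]. It is also known for multi-valued mappings, given an oracle that approximately maximizes the Minty gap [7]. For solvable Lipschitz problems, anchored extragradient methods converge to the nearest solution with the optimal residual $O(1/N)$ after $N$ evaluations [8–10].

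The study of unsolvable problems goes back to Pazy's minimal displacement vector [11]. Its counterpart here is the element $v$ of least norm in the closure of the range of $T$. Popov [12, 13] studied approximate roots of unsolvable monotone equations. Bauschke, Hare and Moursi [14] introduced normal solutions in the Douglas–Rachford setting and asked for a method that finds the displacement and a normal solution together. For nonexpansive mappings whose minimal displacement is attained, Park and Ryu [15] approximate it with error $O(1/N)$ and show that this order is optimal. Sakabe [16] treats gradients of unbounded convex functions. When $\mu>0$, however, an estimate $\operatorname{dist}(v,T(x))=O(1/N)$ implies only $\mathcal E(x)=O(1/N)$.

We strengthen the theorem of [5] in three steps.

1. The alternative holds for an extragradient method that needs neither lower semi-continuity nor a stepsize hypothesis. Assumption (A) of Section 2 suffices. If $S\ne\emptyset$, the iterates approach the ray $P_S(x^0)-\mathbb R_+v$, and a companion sequence converges to its vertex (Theorem 3.1).

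2. If $F$ is single-valued and $L$-Lipschitz, a single-loop method started at $x^0$ obeys the alternative and, with no existence assumption, satisfies
$$\rho(z^n)^2\le\inf_{z\in X}\Big\{\rho(z)^2+\frac{3072\,L^2\|z-x^0\|^2}{(n+3)^2}\Big\}$$
(Theorem 3.2). Thus the generally nonconvex function $\rho^2$ is minimized at the rate $O(1/n^2)$ whenever it has a minimizer.

3. Our main result is the exact order stated in the abstract (Theorems 3.3 and 3.4). It has a counterpart for a fixed Lipschitz problem with $S\neq\emptyset$. A sequence converging to $P_S(x^0)$ can have excess $o(1/N)$, and an unrestricted sequence can have excess $o(1/N^2)$. In infinite dimension, no deterministic method guarantees a faster rate in either case.

Our methods differ from that of [5], and we do not claim its expansion property for them. The constants are not optimized.

Section 2 collects the tools and the standing assumption. Section 3 contains the algorithms, their analysis and the lower bounds.

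## 2 Preliminaries

For a nonempty closed convex set $K$, let $P_K$ be the metric projection. Put $N_K(x)=\{\nu\mid\langle\nu,y-x\rangle\le0\ \forall y\in K\}$ for $x\in K$, and $N_K(x)=\emptyset$ otherwise.

**Lemma 2.1** [17] *The mapping $P_K$ is monotone and nonexpansive, and $u=P_K(x)$ if and only if $x-u\in N_K(u)$. Moreover,*
$$\|P_K(x)-z\|^2\le\|x-z\|^2-\|x-P_K(x)\|^2,\qquad\forall z\in K.$$

**Definition 2.1** A multi-valued mapping $A$ is

- (i) monotone if $\langle\xi-\zeta,x-y\rangle\ge0$ whenever $\xi\in A(x)$ and $\zeta\in A(y)$;
- (ii) maximal monotone if, in addition, its graph has no proper monotone extension in $\mathcal H\times\mathcal H$;
- (iii) locally bounded on $X$ if each point of $X$ has a neighborhood $U$ with $A(U\cap X)$ bounded.

**Lemma 2.2** [17, Chapters 20, 21 and 23] *Let $A$ be maximal monotone and $J^A_t=(I+tA)^{-1}$, $t>0$.*

- (i) *$J_t^A$ is single-valued and defined on $\mathcal H$. Both $J_t^A$ and $I-J_t^A$ are nonexpansive.*
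- (ii) *The values of $A$ and $A^{-1}$, and the closure of the range of $A$, are closed and convex.*
- (iii) *If $w^k\in A(x^k)$, $x^k\rightharpoonup x$ and $w^k\to w$, then $w\in A(x)$.*
- (iv) *If $A^{-1}(0)\ne\emptyset$, then $J_t^A(x)\to P_{A^{-1}(0)}(x)$ as $t\to\infty$.*

**Lemma 2.3** [18] *Let $J:\mathcal H\to\mathcal H$ be nonexpansive with a fixed point. Let $\theta_n\in(0,1)$ decrease to $0$, with $\sum\theta_n=\infty$. Then the sequence $h^0=a$, $h^{n+1}=\theta_na+(1-\theta_n)J(h^n)$ converges strongly to the fixed point nearest to $a$.*

Our standing assumption is the following.

**(A)** $F$ is monotone and locally bounded on $X$, its values are nonempty, and $T=F+N_X$ is maximal monotone.

**Remark 2.1** Assumption (A) holds if $F$ is monotone and upper semi-continuous with nonempty compact convex values. Local boundedness is then immediate. For maximality, let $(x,w)$ be monotonically related to the graph of $T$. Put $p=P_X(x)$ and take $\xi\in F(p)$. Testing with $(p,\xi+\lambda(x-p))$ as $\lambda\to\infty$ gives $x\in X$. Testing at $x+\tau(y-x)$ as $\tau\downarrow0$ gives $\max_{\xi\in F(x)}\langle\xi-w,y-x\rangle\ge0$ for each $y\in X$. By the minimax theorem one $\xi$ serves for all $y$, so $w\in T(x)$.

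Thus (A) covers the setting of [5] and all single-valued monotone Lipschitz mappings. It also covers the subdifferential of every continuous convex function on $\mathcal H$.

## 3 Main results

Fix $x^0\in X$. By Lemma 2.2(ii), the closure of the range of $T$ has a unique element $v$ of least norm, and $\mu=\|v\|$, $S=T^{-1}(v)$. Write $J_t=J_t^T$ and $V_t=(I-J_t)/t$. Then $V_t(a)\in T(J_t(a))$, and $V_t$ is $1/t$-Lipschitz.

**Proposition 3.1** *Let $w\in T(x)$, $z\in X$ and $t>0$. Write the element of least norm of $T(z)$ as $\xi+\nu$, with $\xi\in F(z)$ and $\nu\in N_X(z)$. Then:*

- (i) $\|w-v\|^2\le\|w\|^2-\mu^2$;
- (ii) $t^2\|w\|^2+\|x-P_X(z-t\xi)\|^2\le t^2\rho(z)^2+\|x+tw-z\|^2$;
- (iii) *$V_t(a)\to v$ as $t\to\infty$, for every $a\in\mathcal H$;*
- (iv) *if $z\in S$, then $V_t(z)=v$ and $z-tv\in S$.*

*Proof* Part (i) is Lemma 2.1 for the closure of the range of $T$.

For (ii), put $p=P_X(z-t\xi)$ and $\phi(y)=\|y-z\|^2+2t\langle\xi,y-z\rangle$. Since $\xi\in T(z)$, monotonicity and Lemma 2.1 give
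$$\|x+tw-z\|^2-t^2\|w\|^2\ge\phi(x)\ge\phi(p)+\|x-p\|^2 .$$
Since $\langle\nu,p-z\rangle\le0$, we have $\phi(p)\ge\|p-z\|^2+2t\langle\xi+\nu,p-z\rangle\ge-t^2\rho(z)^2$. This proves (ii).

Applying (i) and (ii) to $x=J_t(a)$ and $w=V_t(a)$ yields
$$\|V_t(a)-v\|^2\le\mathcal E(z)+\|a-z\|^2/t^2 .$$
As $z$ is arbitrary, (iii) follows. For $a=z\in S$ we get $V_t(z)=v$, and hence $z-tv=J_t(z)\in S$. □

The first method alternates two regularized problems. One estimates $v$, and the other solves (1.1) shifted by this estimate, in the spirit of [14, Section 3.4]. The solution of the second becomes the next center of the first. Both are solved approximately by extragradient steps, using Khobotov's line search [19] with an additive tolerance as in Nesterov's universal methods [20].

**Procedure 3.1** The input is $a\in\mathcal H$, $t>0$, $p\in X$ and $\delta>0$. The output is denoted by $\mathcal J(a,t,p,\delta)$. Put $G(x)=x-a+tF(x)$. A *run* from $m_0\in X$ starts with $i=0$ and $\lambda_{-1}=1/4$, and consists of Steps 1 and 2.

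Step 1: Take any $g_i\in G(m_i)$. For $\lambda=2^{-l}\min\{1/4,2\lambda_{i-1}\}$, $l=0,1,\dots$, compute $y=P_X(m_i-\lambda g_i)$ and any $h\in G(y)$, until
$$\lambda^2\|h-g_i\|^2\le\tfrac12\|y-m_i\|^2+\lambda\delta^2.\tag{3.1}$$
Denote the accepted values by $\lambda_i,y_i,h_i$.

Step 2: Put $m_{i+1}=P_X(m_i-\lambda_ih_i)$. If $\lambda_0+\dots+\lambda_i\ge5$, the run ends at $m_{i+1}$. Otherwise increase $i$ by one and repeat Step 1.

Step 3: Let $m'$ and $m''$ be the end points of runs from $p$ and from $x^0$, respectively. Return the projection of $m'$ onto the closed ball with center $m''$ and radius $(\|m''-x^0\|+8\delta)/7$.

**Algorithm 3.1**

Step 0: Choose $t_0>0$ and positive numbers $\delta_k\to0$. Put $t_k=2^kt_0$, $u^0=x^0$, $v^0=0$, and start with $k=0$.

Step 1: Compute
$$x^{k+1}=\mathcal J\big(u^k,4t_k,P_X(u^k-4t_kv^k),\delta_k\big),\qquad v^{k+1}=\frac{u^k-x^{k+1}}{4t_k}.$$

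Step 2: Compute $u^{k+1}=\mathcal J(x^0+t_kv^{k+1},t_k,u^k,\delta_k)$. Increase $k$ by one and return to Step 1.

We first show that the procedure is finite, although $F$ may be unbounded on bounded sets.

**Lemma 3.1** *Procedure 3.1 terminates. Its output $m$ lies in $X$ and satisfies*
$$\|m-J_t(a)\|\le\tfrac18\|p-J_t(a)\|+\delta,\qquad\|m-x^0\|\ge\tfrac34\|J_t(a)-x^0\|-2\delta.\tag{3.2}$$
*If $F$ is single-valued and $L$-Lipschitz, the procedure uses $O(1+Lt)$ evaluations of $F$, with an absolute constant.*

*Proof* Each line search is finite, because by local boundedness the left side of (3.1) is $O(\lambda^2)$. For $x\in X$, Lemma 2.1 gives
$$\begin{aligned}\|m_{i+1}-x\|^2&\le\|m_i-x\|^2-\|m_{i+1}-m_i\|^2-2\lambda_i\langle h_i,m_{i+1}-x\rangle,\\ \|y_i-m_{i+1}\|^2&\le\|m_{i+1}-m_i\|^2-\|y_i-m_i\|^2-2\lambda_i\langle g_i,y_i-m_{i+1}\rangle.\end{aligned}$$
Add these inequalities, and use $2\lambda_i\langle h_i-g_i,y_i-m_{i+1}\rangle\le\lambda_i^2\|h_i-g_i\|^2+\|y_i-m_{i+1}\|^2$ together with (3.1). This yields
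$$\|m_{i+1}-x\|^2\le\|m_i-x\|^2-2\lambda_i\langle h_i,y_i-x\rangle-\tfrac12\|y_i-m_i\|^2+\lambda_i\delta^2.\tag{3.3}$$
For every $g\in G(x)$, monotonicity of $F$ gives
$$\langle h_i,y_i-x\rangle\ge\langle g,y_i-x\rangle+\|y_i-x\|^2\ge-\tfrac14\|g\|^2.\tag{3.4}$$

Suppose that a run never ends, so that $\sum\lambda_i\le5$. By (3.3), (3.4) and local boundedness at $m_0$, there are $r,C>0$ such that
$$\|m_{i+1}-x\|^2\le\|m_i-x\|^2+C\lambda_i\qquad\text{for all }x\in X\text{ with }\|x-m_0\|\le r.$$
In particular $\|m_i-m_0\|$ converges. Fix $\tau\in(0,1)$ with $\tau\|m_j-m_0\|\le r$ for all $j$. Take $x=m_0+\tau(m_j-m_0)$, sum from $j$ to $i-1$, and expand the squares. We obtain
$$\tau\|m_i-m_j\|^2\le(1-\tau)\big(\|m_j-m_0\|^2-\|m_i-m_0\|^2\big)+C\sum_{l\ge j}\lambda_l,\qquad i>j.$$
Hence $\{m_i\}$ converges strongly to a point of $X$. Since $G$ is bounded near this point, there is $\bar\lambda>0$ such that every trial $\lambda\le\bar\lambda$ satisfies (3.1) for all large $i$. Then $\lambda_i\ge\min\{\lambda_{i-1},\bar\lambda/2\}$ for all large $i$, which contradicts $\lambda_i\to0$.

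Now let $x=J_t(a)$. Some $g\in G(x)$ has $-g\in N_X(x)$, so (3.4) gives $\langle h_i,y_i-x\rangle\ge\|y_i-x\|^2$. Since $\lambda_i\le1/4$, (3.3) implies
$$\|m_{i+1}-x\|^2\le(1-\lambda_i)\|m_i-x\|^2+\lambda_i\delta^2 .$$
As $e^{-5}<1/64$, a run ends within $\frac18\|m_0-x\|+\delta$ of $x$.

For the run from $x^0$, this shows that $x$ lies in the ball of Step 3 and that $\|m''-x^0\|\ge\frac78\|x-x^0\|-\delta$. Now (3.2) follows from $\|m-x\|\le\|m'-x\|$ and $\|m-x^0\|\ge\frac67\|m''-x^0\|-\frac87\delta$. Also $m\in[m',m'']\subseteq X$.

In the Lipschitz case every $\lambda\le1/(2+2Lt)$ is accepted, so $\lambda_i\ge1/(4+4Lt)$. A run therefore has at most $20(1+Lt)+1$ steps. The stepsize at most doubles at each step, so the number of rejected trials is at most the number of steps plus $\log_2(1+Lt)$. □

**Lemma 3.2** *For $z\in X$ put*
$$\varepsilon_k=\max\{\|u^k-z\|,\,t_k\|v^k-v\|\},\quad\alpha_k=4t_k\|V_{4t_k}(z)-v\|,\quad\beta_k=\|J_{t_k}(x^0+t_kv)-z\|.$$
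*Then $\varepsilon_{k+1}\le\frac{13}{16}\varepsilon_k+\alpha_k+2\beta_k+2\delta_k$.*

*Proof* Let $\hat v^k=V_{4t_k}(u^k)$. The Lipschitz property of $V_{4t_k}$ gives
$$4t_k\|\hat v^k-v\|\le\varepsilon_k+\alpha_k.\tag{3.5}$$
The point $P_X(u^k-4t_kv^k)$ is within $4t_k\|v^k-\hat v^k\|\le5\varepsilon_k+\alpha_k$ of $J_{4t_k}(u^k)=u^k-4t_k\hat v^k$. By (3.2) and (3.5),
$$2t_{k+1}\|v^{k+1}-v\|=4t_k\|v^{k+1}-v\|\le\tfrac{13}8\varepsilon_k+\tfrac98\alpha_k+\delta_k .$$
Next let $\hat u^k=J_{t_k}(x^0+t_kv^{k+1})$. Then $\|\hat u^k-z\|\le\beta_k+t_k\|v^{k+1}-v\|$, and (3.2) gives
$$\|u^{k+1}-z\|\le\tfrac98\|\hat u^k-z\|+\tfrac18\varepsilon_k+\delta_k\le\tfrac{149}{256}\varepsilon_k+\tfrac{81}{256}\alpha_k+\tfrac98\beta_k+\tfrac{41}{32}\delta_k .$$
The last two displays prove the claim. □

**Theorem 3.1** *Under (A), the sequences of Algorithm 3.1 have the following properties, all limits being strong.*

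- (i) *$v^k\to v$ and $x^k/(2t_k)\to-v$.*
- (ii) *If $S\ne\emptyset$, then $u^k\to P_S(x^0)$, $t_k(v^k-v)\to0$ and $x^k+2t_kv\to P_S(x^0)$.*
- (iii) *If $S=\emptyset$, then $\|u^k\|\to\infty$ and $\|x^k\|\to\infty$.*

*In particular, $x^k\to P_{X^*}(x^0)$ if $X^*\neq\emptyset$, and $\|x^k-x^0\|\to\infty$ if $X^*=\emptyset$.*

*Proof* Note that $J_t(x^0+tv)=J_t^{T-v}(x^0)$ and $x^{k+1}=u^k-2t_{k+1}v^{k+1}$.

(i) Take $z=x^0$ in Lemma 3.2. The mapping $F-v$ satisfies (A) and has least residual $0$. Proposition 3.1(iii), applied to $F$ and to $F-v$, gives $\alpha_k=o(t_k)$ and $\beta_k=o(t_k)$. Hence $\varepsilon_{k+1}/t_{k+1}\le\frac{13}{32}\varepsilon_k/t_k+o(1)$. It follows that $\varepsilon_k/t_k\to0$, which proves (i).

(ii) Take $z=P_S(x^0)$. Then $\alpha_k=0$ by Proposition 3.1(iv), and $\beta_k\to0$ by Lemma 2.2(iv). Hence $\varepsilon_k\to0$, which proves (ii).

(iii) With the notation of the previous proof,
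$$\hat v^k\in T(J_{4t_k}(u^k)),\qquad v^{k+1}+(x^0-\hat u^k)/t_k\in T(\hat u^k).$$
Moreover $\hat v^k\to v$, by (3.5) with $z=x^0$. A bounded subsequence of $\{J_{4t_k}(u^k)\}$ or of $\{\hat u^k\}$ would thus have a weak accumulation point in $S$, by Lemma 2.2(iii). So both sequences tend to infinity in norm, and the second inequality in (3.2) gives (iii).

If $X^*\ne\emptyset$, then $v=0$ and (ii) applies. If $X^*=\emptyset$, then either $v\ne0$ and (i) applies, or $v=0$ and (iii) applies. □

For the rest of the paper, $F$ is single-valued, monotone and $L$-Lipschitz on $X$, with $L>0$. The next method is a variant of the projected anchored extragradient method of [8, 9], with anchoring weight $3/(n+3)$. General weights were studied for solvable problems in [10]. Our analysis uses a potential that remains informative when there is no solution.

**Algorithm 3.2**

Step 0: Choose $a\in X$. Put $\eta=1/(4L)$, $z^0=a$, $w^0=F(a)$ and $n=0$.

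Step 1: Compute
$$\bar z^n=\frac{3a+nz^n}{n+3},\qquad y^n=P_X(\bar z^n-\eta w^n),\qquad z^{n+1}=P_X(\bar z^n-\eta F(y^n)).$$

Step 2: Put $c^n=(\bar z^n-z^{n+1})/\eta$ and $w^{n+1}=c^n+F(z^{n+1})-F(y^n)$. Increase $n$ by one and return to Step 1.

Computing $z^n$ takes $2n$ evaluations of $F$. By Lemma 2.1, $w^n\in T(z^n)$. Define
$$s_n=\frac{(n+3)\eta}4,\qquad q^n=\frac{a-z^n}{s_n},\qquad r^n=w^n-q^n,\qquad W_n=\|w^n\|^2+3\|r^n\|^2 .$$

**Lemma 3.3** *For $n\ge1$,*
$$W_{n+1}+\frac{12}n\|r^{n+1}\|^2+48\|w^{n+1}-c^n\|^2\le W_n .$$

*Proof* Since $\bar z^n=z^n+\frac34\eta q^n$, we have
$$z^{n+1}-z^n=-\tfrac\eta4(4c^n-3q^n),\qquad(n+4)q^{n+1}=nq^n+4c^n.\tag{3.6}$$
Monotonicity gives $\langle w^{n+1}-w^n,4c^n-3q^n\rangle\le0$. Expanding the squares shows that this is equivalent to
$$\|w^{n+1}\|^2+3\|w^{n+1}-q^n\|^2+4\|w^n-c^n\|^2-4\|w^{n+1}-c^n\|^2\le W_n .$$
Since $P_X$ is nonexpansive and $z^{n+1}\in X$,
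$$\|w^{n+1}-c^n\|\le L\|z^{n+1}-y^n\|\le L\|z^{n+1}-\bar z^n+\eta w^n\|=\tfrac14\|w^n-c^n\|.$$
Consequently
$$\|w^{n+1}\|^2+3\|w^{n+1}-q^n\|^2+60\|w^{n+1}-c^n\|^2\le W_n .$$
By (3.6) and convexity of the squared norm,
$$(n+4)\|r^{n+1}\|^2\le n\|w^{n+1}-q^n\|^2+4\|w^{n+1}-c^n\|^2 .$$
Multiply this by $3/n$ and combine it with the preceding inequality. □

**Theorem 3.2** *Let $F$ be single-valued, monotone and $L$-Lipschitz. For every $z\in X$ and $n\ge1$,*
$$\rho(z^n)^2\le W_n\le\rho(z)^2+\frac{12\|a-z\|^2}{s_n^2}=\rho(z)^2+\frac{3072\,L^2\|a-z\|^2}{(n+3)^2}.\tag{3.7}$$
*Moreover, $w^n\to v$ and $q^n\to v$ strongly. If $X^*\ne\emptyset$, then $z^n\to P_{X^*}(a)$ strongly; otherwise $\|z^n-a\|\to\infty$.*

*Proof* Put $d=\|a-z\|$ and $\Delta_n=W_n-\rho(z)^2$. Since $z^n+s_nw^n-z=s_nr^n+a-z$, Proposition 3.1(ii) gives
$$s_n^2\Delta_n+\|z^n-P_X(z-s_nF(z))\|^2\le5s_n^2\|r^n\|^2+2d^2.\tag{3.8}$$

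For $n=1$ we have $s_1=\eta$ and $r^1=F(z^1)-F(y^0)$. The point $p=P_X(z-\eta F(z))$ satisfies $\|y^0-p\|\le\frac54d$. Therefore
$$5\eta^2\|r^1\|^2\le\tfrac5{16}\big(\|z^1-p\|+\tfrac54d\big)^2\le\|z^1-p\|^2+d^2,$$
and (3.8) gives $s_1^2\Delta_1\le3d^2$.

Suppose that (3.7) holds for $n$ and fails for $n+1$. Then (3.8) gives $\|r^{n+1}\|^2>2d^2/s_{n+1}^2$. Since $(n+4)^2/(n+3)^2\le1+2/n$, Lemma 3.3 yields the contradiction
$$\Delta_n>\Big(1+\frac2n\Big)\frac{12d^2}{s_{n+1}^2}\ge\frac{12d^2}{s_n^2}.$$
This proves (3.7).

By the Cauchy–Schwarz inequality and Proposition 3.1(i),
$$\tfrac34\|q^n-v\|^2\le\|w^n-v\|^2+3\|r^n\|^2\le W_n-\mu^2.\tag{3.9}$$
The right side tends to $0$, because $z$ is arbitrary in (3.7). Thus $w^n\to v$ and $q^n\to v$.

Let $X^*=\emptyset$. If $v\ne0$, then $\|z^n-a\|=s_n\|q^n\|\to\infty$. If $v=0$, Lemma 2.2(iii) excludes a bounded subsequence of $\{z^n\}$.

Let $X^*\ne\emptyset$, so that $W_n=O(n^{-2})$. Lemma 3.3 and the Cauchy–Schwarz inequality give $\sum_{n\le i<2n}\|w^{i+1}-c^i\|=O(n^{-1/2})$. Summing over dyadic blocks, we get $\sum_i\|w^{i+1}-c^i\|<\infty$. Let $\{h^n\}$ be the sequence of Lemma 2.3 for $J=J_\eta$ and $\theta_n=3/(n+4)$. Since $z^{n+1}=J_\eta(\bar z^n+\eta(w^{n+1}-c^n))$,
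$$\|\bar z^{n+1}-h^{n+1}\|\le(1-\theta_n)\|\bar z^n-h^n\|+\eta\|w^{n+1}-c^n\|.$$
As $\sum\theta_n=\infty$, it follows that $\bar z^n-h^n\to0$. Hence $\bar z^n$, and with it $z^n$, converges to $P_{X^*}(a)$. □

**Remark 3.1** By (3.7), no solution of (1.1) is closer to $a$ than the computable radius $s_n\|w^n\|/\sqrt{12}$. If $\mu>0$, this radius grows linearly in $n$. This makes the existence test of [4, 5] quantitative.

We now restrict the distance of the returned point from $x^0$. The points where $F$ is evaluated remain unrestricted. The idea is to move by $-\tau v$, using an estimate of $v$, and then to run Algorithm 3.2 with the drift subtracted.

**Lemma 3.4** *Let $x^*\in S$, $n\ge1$, $s=s_n$ and $0\le\tau\le s$. Let $u\in X$ and $q\in\mathcal H$ satisfy $\|u-x^*\|\le\varepsilon$ and $s\|q-v\|\le4\varepsilon$. Let $\hat x$ be the $n$th iterate of Algorithm 3.2 for the mapping $F-q$, with $a=P_X(u-\tau q)$. Then $\|\hat x-u\|\le\tau\|q\|+21\varepsilon$, and the excess for the original problem satisfies*
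$$\mathcal E(\hat x)\le\frac{484\,\varepsilon^2}{s^2}+\min\Big\{\frac{44\,\mu\varepsilon}s,\ \frac{1144\,\varepsilon^2}{s\tau}\Big\}.$$
*The second entry of the minimum is omitted if $\tau=0$.*

*Proof* By Proposition 3.1(iv), $z=x^*-\tau v\in S$. Thus $\|a-z\|\le5\varepsilon$, and the residual of $F-q$ at $z$ is at most $\|v-q\|\le4\varepsilon/s$. For this run, (3.7) gives $W_n\le316\varepsilon^2/s^2$. Hence $w=w^n+q\in T(\hat x)$ satisfies
$$\|w-v\|\le\sqrt{W_n}+\|q-v\|\le22\varepsilon/s,$$
and
$$\|\hat x-a\|\le s(\|w^n\|+\|r^n\|)\le s\sqrt{4W_n/3}\le21\varepsilon .$$
Since $\|a-u\|\le\tau\|q\|$, the first claim follows. We also get $\|\hat x-z\|\le26\varepsilon$.

Now $\mathcal E(\hat x)\le\|w-v\|^2+2\langle w-v,v\rangle$, and the inner product is at most $22\mu\varepsilon/s$. Furthermore, monotonicity gives $\langle w-v,\hat x-x^*\rangle\ge0$, that is,
$$\tau\langle w-v,v\rangle\le\langle w-v,\hat x-z\rangle\le572\,\varepsilon^2/s .$$
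These estimates prove the second claim. □

A *deterministic method* evaluates $F$ at points $p^1,p^2,\dots\in X$ and returns a point $\hat x^N\in X$ after $N$ evaluations. Each of these points is an arbitrary function of the values of $F$ seen so far.

**Theorem 3.3** *Let $F$ be single-valued, monotone and $L$-Lipschitz, with $S\ne\emptyset$.*

- (i) *Let $N\ge4$ and $R>0$. There is a deterministic method, using $L$, $N$ and $R$ but neither $D$ nor $\mu$, with the following property. If $\operatorname{dist}(x^0,S)\le D\le R/42$, then $\|\hat x^N-x^0\|\le R$ and*
$$\mathcal E(\hat x^N)\le C\Big(\frac{L^2D^2}{N^2}+\frac{\mu LD^2}{NR}\Big),$$
*where $C$ is an absolute constant.*
- (ii) *There is a deterministic method, using $L$, for which $\hat x^N\to P_S(x^0)$ strongly and $\mathcal E(\hat x^N)=o(1/N)$. There is another for which $\|\hat x^N\|=O(N)$ and $\mathcal E(\hat x^N)=o(1/N^2)$.*

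*Proof* Let $x^*=P_S(x^0)$.

(i) Put $n=\lfloor N/4\rfloor$ and $s=s_n\ge N/(64L)$. Make $n$ steps of Algorithm 3.2 with $a=x^0$, and set $q=q^n$. By (3.7) and (3.9), $s\|q-v\|\le4D$. Apply Lemma 3.4 with $u=x^0$, $\varepsilon=D$ and $\tau=\min\{s,R/(2\|q\|)\}$, where $\tau=s$ if $q=0$. The two runs use $4n\le N$ evaluations, and $\|\hat x-x^0\|\le R/2+21D\le R$. Moreover,
$$\frac1\tau\le\max\Big\{\frac1s,\ \frac{2\mu}R+\frac{8D}{sR}\Big\}\le\frac1s+\frac{2\mu}R .$$
Hence $\mathcal E(\hat x)\le1628D^2/s^2+2288\mu D^2/(sR)$.

(ii) Run Algorithm 3.1 with $t_0=1/(4L)$. Then $t_k=s_{n_k}$ for $n_k=2^{k+2}-3$. At stage $k$, compute the point of Lemma 3.4 with $n=n_k$, $u=u^k$ and $q=v^k$. The hypotheses of that lemma hold with
$$\varepsilon=\max\{\|u^k-x^*\|,\,t_k\|v^k-v\|\},$$
which tends to $0$ by Theorem 3.1(ii).

Let $\hat x^N$ be the last such point completed within $N$ evaluations, or $x^0$ if there is none. By Lemma 3.1, the stages up to $k$ cost $O(2^k)$ evaluations, and they cost at least $2n_k$. So the stage that produces $\hat x^N$ has $t_k$ of exact order $N/L$. The choice $\tau=0$ gives the first method, and $\tau=t_k$ gives the second. □

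It remains to show that these bounds are optimal. We use a chain of hidden directions and a resisting oracle, a technique going back to [21]; see also [15]. The additional ingredient is the projection onto a thin triangle. It raises the residual in the direction of $v$ unless the point has a component along the last hidden direction or lies far away.

**Lemma 3.5** *Let $n\ge2$ and $0<D\le R$, and put $b=D/\sqrt n$ and $\sigma=b^2/(16R)$. Let $e_0,\dots,e_n$ be orthonormal, write $x_i=\langle x,e_i\rangle$, and let $K$ be the convex hull of $0$, $\frac b4e_n$ and $\sigma e_0$. Define*
$$B(x)=(x_1-b)e_1+\sum_{i=2}^n(x_i-x_{i-1})e_i+P_K(x+2Re_0).$$

- (i) *$B$ is monotone and $3$-Lipschitz, depends only on $x_0,\dots,x_n$, and satisfies $\langle B(x),e_0\rangle\ge0$ on $\mathcal H$.*
- (ii) *$B$ vanishes at $x^*=b(e_1+\dots+e_{n-1}+\frac34e_n)$, and $\|x^*\|\le D$.*
- (iii) *If $x_n=0$, then*
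$$P_K(x+2Re_0)=\min\{\sigma,\max\{0,x_0+2R\}\}\,e_0,\qquad\sum_{i=1}^n\langle B(x),e_i\rangle^2\ge \frac{D^2}{n^2}.$$
*If also $\|x\|\le R$, then $\langle B(x),e_0\rangle=\sigma$.*

*Proof* (i) The first two terms of $B$ form an affine mapping whose linear part has norm at most $2$. It is monotone because $\sum_{i=2}^nx_ix_{i-1}\le\sum_{i=1}^nx_i^2$. The rest follows from Lemma 2.1 and the definition of $K$.

(ii) The inner product $\langle x^*+2Re_0-\frac b4e_n,\ y-\frac b4e_n\rangle$ equals $-b^2/8$ at $y=0$, and $2R\sigma-b^2/8=0$ at $y=\sigma e_0$. Hence $P_K(x^*+2Re_0)=\frac b4e_n$. The other terms of $B(x^*)$ add up to $-\frac b4e_n$. Also $\|x^*\|\le b\sqrt n=D$.

(iii) For $y=\alpha e_n+\beta e_0\in K$, the squared distance from $x+2Re_0$ to $y$ is a constant plus $\alpha^2+(x_0+2R-\beta)^2$. This gives the formula for the projection. The components of $B(x)$ along $e_1,\dots,e_n$ then add up to $-b$, so their squares add up to at least $b^2/n$. Finally, $\|x\|\le R$ implies $x_0+2R\ge R\ge\sigma$. □

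**Theorem 3.4** *Let $X=\mathcal H$ be infinite-dimensional, let $x^0=0$, and fix a deterministic method. The method may depend on all the parameters below.*

- (i) *Let $L>0$, $\mu\ge0$, $0<D\le R$ and $N\ge1$. There is a monotone $L$-Lipschitz mapping $F$ whose least residual equals $\mu$ and is attained within distance $D$ of $x^0$, such that*
$$\mathcal E(\hat x^N)\ge\frac{L^2D^2}{9(N+1)^2}+\begin{cases}\dfrac{\mu LD^2}{24(N+1)R},&\|\hat x^N\|\le R,\\[2mm]0,&\|\hat x^N\|>R.\end{cases}\tag{3.10}$$
- (ii) *Let $\gamma_N>0$ and $\gamma_N\to0$. There is one monotone $1$-Lipschitz mapping $F$, with least residual $1$ attained in the unit ball, for which:*
  - (a) *$\mathcal E(\hat x^N)$ is not $O(\gamma_N/N^2)$;*
  - (b) *if $\{\hat x^N\}$ is bounded, then $\mathcal E(\hat x^N)$ is not $O(\gamma_N/N)$;*
  - (c) *if $\|\hat x^N\|=O(\gamma_NN)$, then $\mathcal E(\hat x^N)$ is not $O(1/N^2)$.*

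*Proof* (i) Put $n=N+1$ and $F=\mu e_0+\frac L3B$. For any choice of the vectors $e_i$, Lemma 3.5 shows that $F$ is monotone and $L$-Lipschitz, that $\|F(x)\|\ge\langle F(x),e_0\rangle\ge\mu$, and that $F(x^*)=\mu e_0$.

Fix a unit vector $e_0$, and choose the other vectors while the method runs. Once $p^i$ is known, $1\le i\le N$, take a unit vector $e_i$ orthogonal to $e_0,\dots,e_{i-1}$ and to $p^1,\dots,p^i$. At the end, take a unit vector $e_n$ orthogonal to $e_0,\dots,e_N$, to $p^1,\dots,p^N$ and to $\hat x^N$.

With this rule $\langle p^i,e_l\rangle=0$ for $i\le l\le n$. By Lemma 3.5(iii), $B(p^i)$ depends only on $p^i$ and $e_0,\dots,e_i$. So each answer can be given before the later vectors are chosen, and all answers agree with the final mapping $F$.

Since $\langle\hat x^N,e_n\rangle=0$, Lemma 3.5 gives
$$\mathcal E(\hat x^N)=\frac{L^2}9\|B(\hat x^N)\|^2+\frac{2\mu L}3\langle B(\hat x^N),e_0\rangle\ge\frac{L^2D^2}{9n^2}+\frac{2\mu L}3\langle B(\hat x^N),e_0\rangle .$$
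The last inner product is nonnegative, and it equals $D^2/(16nR)$ if $\|\hat x^N\|\le R$. This is (3.10).

(ii) Enlarging $\gamma_N$ strengthens all three claims, so assume $\gamma_N\ge1/N$. Choose $N_1<N_2<\cdots$ with $\gamma_{N_j}\le32^{-j}$. Put $R_j=j$ for odd $j$, and $R_j=j\gamma_{N_j}N_j$ for even $j$. Then $R_j\ge1$.

Fix a unit vector $e_0$ and mutually orthogonal infinite-dimensional closed subspaces $\mathcal H_j$ of $e_0^\perp$. Let $B_j$ be the mapping of Lemma 3.5 with $n=N_j+1$, $D=2^{-j}$ and $R=R_j$, built from $e_0$ and vectors of $\mathcal H_j$. Let $x_j^*\in\mathcal H_j$ be its zero from that lemma. Every $B_j$ vanishes at $x^*=\sum_jx_j^*$, and $\|x^*\|\le1$. Since $\|B_j(x)\|\le3\|x-x^*\|$, the series
$$F=e_0+\frac13\sum_{j\ge1}2^{-j}B_j$$
defines a monotone $1$-Lipschitz mapping. Its least residual is $1$, attained at $x^*$.

Choose the vectors of all the $B_j$ simultaneously by the rule of part (i), each within its own subspace. At the $i$th evaluation, the mappings with $N_j<i$ are complete, and the values of the others are determined as before. So the answers are again consistent with $F$.

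All $B_l$ have nonnegative components along $e_0$, and only $B_j$ has a component in $\mathcal H_j$. The estimate of part (i) therefore applies to each $j$, with $L=D=2^{-j}$ and $\mu=1$. For $N=N_j$ it gives
$$\mathcal E(\hat x^N)\ge\frac{16^{-j}}{36N^2},\qquad\text{and}\qquad\mathcal E(\hat x^N)\ge\frac{8^{-j}}{48NR_j}\quad\text{if }\|\hat x^N\|\le R_j .$$
The first inequality yields $N^2\mathcal E(\hat x^N)/\gamma_N\ge2^j/36$, which proves (a). Under the hypothesis of (b), the second applies for all large odd $j$ and yields $N\mathcal E(\hat x^N)/\gamma_N\ge4^j/(48j)$. Under the hypothesis of (c), it applies for all large even $j$ and yields $N^2\mathcal E(\hat x^N)\ge4^j/(48j)$. This proves (b) and (c). □

**Remark 3.2** Theorems 3.3(i) and 3.4(i) give the exact order stated in the abstract. Suppose that a deterministic method guarantees $\mathcal E(\hat x^N)\le ML^2D^2/N^2$ and $\|\hat x^N-x^0\|\le R$ on the class in Theorem 3.4(i). Then (3.10) forces
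$$R\ge\frac{\mu N}{48ML},$$
even though a minimizer of the residual lies within distance $D$. For $\mu>0$, Algorithm 3.2 has $\|z^n-a\|\sim\mu n/(16L)$. Up to a constant factor, it diverges no faster than its accuracy requires.
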